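# Non-IID Data Are Almost Free: Node Classification in Peer-to-Peer Networks Without Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

We study peer-to-peer devices that hold one sample each and must classify themselves while their links activate at random, with unknown and unequal rates. Whether gossip training can cope with the non-identically distributed data of this setting was left open by the work that introduced it. We show that it can, on every network and for every placement of the data. If gradient steps are separated by windows in which gossip averages about $m$ values, the devices match the best centralized classifier up to the statistical error of $m$ independent and identically distributed (iid) devices. The bound contains no spectral gap, network size or heterogeneity bias, and covers end-to-end training of decoupled graph neural networks. We then remove all assumptions on the learning algorithm. If almost all devices hear from $m$ others by time $t$, a flooding protocol attains the guarantee of any centralized learner on $m$ devices by time $3t$, and by time $2t$ when the rates are known. The factor two is optimal, and no constant factor suffices for adversarial communication schedules.

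## I. Introduction

Decentralized social applications keep user data on user devices, which communicate when their owners happen to interact. Krasanakis et al. [1] formulated node classification in this environment and showed how to run the diffusion stage of a decoupled Graph Neural Network (GNN) in it. Their strongest results, however, relied on base classifiers trained by a central service. Gossip-trained classifiers gave mixed results, which they attributed to the non-iid spread of samples over the graph. Correcting this is the first problem they leave open.

Existing theory is discouraging here. Bounds for gossip training grow with data heterogeneity and with the inverse spectral gap of the network [2], and agreeing on a good model can require communication across the whole diameter [3]. Social graphs are unfavorable on both counts, since they consist of weakly connected communities with different labels.

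Yet node classification does not require agreement. Each device applies its model to a single sample, its own. Data that are hard to reach belong to devices that run different models anyway. We therefore compare the average loss of the devices' own predictions with that of the best single model, and ask how much an arbitrary placement of the data can hurt.

We make two contributions. First, we prove that ordinary gossip training, with one gradient step per time window, treats heterogeneity as if it were independent sampling noise (Theorem 1). This yields the iid statistical rate on unlabeled devices (Theorem 2), after a time that need not grow with the network. The difficulty is that random contacts turn disagreement between devices into noise, and the noise of the latest contacts is never averaged away. We show that its cost is covered by the loss that devices save by disagreeing.

Second, we bound the price of non-iid data for arbitrary learners when messages are unrestricted. It is at most a factor of three in time, and the best possible factor with known rates is exactly two (Theorems 3 and 4). The proof lets each device learn within a group on whose membership no other device needs to agree.

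## II. Background

### A. Graph Neural Networks

Decoupled GNNs apply a base classifier to every node and then smooth its outputs, typically with personalized PageRank [4]. The p2pGNN algorithm [1] performs this smoothing with the values last received from each neighbor. Its analysis assumes that base predictions converge and does not address their accuracy. Recent work on distributed GNN training seeks consensus among local parameter copies [5].

### B. Decentralized Learning

Analyses of decentralized stochastic gradient descent (SGD) usually evaluate a common model on everyone's data. This includes recent refinements of its topology dependence [6] and heterogeneity bias [7], and near-optimal methods [8]. Our criterion is different, so the lower bounds of that literature do not apply.

The closest result to Theorem 1 is due to Vogels et al. [9], who replace the spectral gap with an effective number of neighbors. Their proofs concern a fixed gossip matrix, and their size-independent guarantees need non-adversarial heterogeneity. For a fixed symmetric matrix, it is also known that decentralized gradient descent minimizes the sum of local losses plus a disagreement penalty [10]. We start from this view, but random contacts do not follow the gradient of such an objective. To control them we use the variance identity for the averaging process of Quattropani and Sau (see [11, Prop. 2.5]). Our passage from training loss to test loss follows the stability method [12], which has been applied to decentralized SGD with independent local samples [13].

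Evaluating each agent on its own data is customary in cooperative online learning, where clique covers [14] and overlapping neighborhoods [15] handle adversarial data on a fixed graph. Theorem 3 borrows the idea of overlapping groups. Those methods need every group to communicate repeatedly, whereas our devices may never meet the same peer twice. We overcome this with the classical correspondence between random contacts and first-passage percolation [16].

## III. Peer-to-Peer Learning Without Consensus

### A. Problem Formulation

A connected undirected graph has $n$ devices, and device $u$ holds features $x_u$ and a label $y_u$. These are fixed and arbitrary, and may depend on the graph and its communication rates. Each label is available for training independently with probability $\rho\in(0,1/2]$. Writing $S$ for the set of labeled devices, we measure

$$\mathrm{Risk}=\frac1n\sum_u \mathbb E\,[\text{loss of }u\text{'s prediction for itself}\mid u\notin S].$$

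A graph signal $v$ assigns a vector $v_u$ to each device. We write $|v_u|$ for its Euclidean norm and $\|v\|^2=\sum_u|v_u|^2$. Matrices of size $n\times n$ act on the device index. For $\phi\in\mathbb R^p$, the signal $\bar\phi$ equals $\phi$ everywhere.

### B. Communication Protocol

Each link $e$ has contacts at the times of an independent Poisson process of rate $r_e>0$, independently of $S$. This is the continuous-time counterpart of the independent link activations in [1]. Both endpoints exchange messages at a contact. Devices share a clock but cannot influence contacts.

Gossip averaging [17] on $e=\{a,b\}$ applies $I-\Pi_e$, where $\Pi_e=\frac12(\mathbf 1_a-\mathbf 1_b)(\mathbf 1_a-\mathbf 1_b)^\top$ is an orthogonal projection. Let $Q_{s,t}$ be the resulting doubly stochastic matrix for the interval $(s,t]$. With $\mathcal L=\sum_e r_e\Pi_e$, its mean is $P_{t-s}=e^{-(t-s)\mathcal L}$.

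Fix a window length $\tau$ and put

$$Q=Q_{0,\tau},\qquad P=P_\tau,\qquad \kappa=\tfrac1n\,\mathbb E\|Q_{0,\tau/2}\|_F^2 .$$

Thus $\kappa$ is the mean squared error of gossip averaging on iid unit-variance inputs after half a window, and $1/\kappa$ is the effective number of averaged values. Averaging does not increase norms, and $\operatorname{tr}P=\|P_{\tau/2}\|_F^2$. Together with Jensen's inequality, these facts give

$$\mathbb E\|Q\|_F^2\le n\kappa,\qquad \operatorname{tr}P\le n\kappa. \tag{1}$$

We measure disagreement by $\mathcal D(v)=\langle v,(P-P^2)v\rangle$, which is nonnegative since $0\preceq P\preceq I$.

**Lemma 1.** *There are a positive semidefinite quadratic form $N$ and weights $\psi_u\in[0,1]$ with $\sum_u\psi_u=n\kappa$, depending only on the network and $\tau$, such that every signal $v$ satisfies*

$$\mathbb E\|Qv-Pv\|^2\le \tfrac12\mathcal D(v)+N(v), \tag{2}$$

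$$N(v)\le\tfrac12\langle v,(I-P)v\rangle,\qquad N(v)\le\tfrac12\sum_u\psi_u|v_u|^2. \tag{3}$$

*Proof.* Let $f=f(s)=P_sv$ and $M_s=\mathbb E\,Q_{s,\tau}^\top Q_{s,\tau}$. Conditioning on contacts just after time $s$ gives

$$M_s'=\mathcal LM_s+M_s\mathcal L-\sum_e r_e\Pi_eM_s\Pi_e.$$

Differentiating $\langle f,M_sf\rangle$ and integrating over the window yields the variance identity

$$\mathbb E\|Qv-Pv\|^2=\int_0^\tau\sum_e r_e\,\mathbb E\|Q_{s,\tau}\Pi_ef(s)\|^2\,ds .$$

Let $N(v)$ be the integral over $[0,\tau/2]$. The integrand is at most $\langle f,\mathcal Lf\rangle=-\frac12\frac{d}{ds}\|f\|^2$. Integrating this bound over each half of the window proves (2) and the first part of (3).

For the second part, let $k_a=\mathbb E\|Q_{\tau/2,\tau}\mathbf 1_a\|^2\in[0,1]$, and let $\psi(s)=P_{\tau/2-s}k$ for $s\le\tau/2$. The vector $Q_{s,\tau/2}\mathbf 1_a$ is a probability vector with mean $P_{\tau/2-s}\mathbf 1_a$, independent of $Q_{\tau/2,\tau}$. By convexity, $\mathbb E\|Q_{s,\tau}\mathbf 1_a\|^2\le\psi_a(s)$.

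Columns of $Q_{s,\tau}$ have nonnegative inner products, so the integrand is at most

$$\tfrac14\sum_{e=\{a,b\}}r_e\big(\psi_a(s)+\psi_b(s)\big)|f_a-f_b|^2=-\tfrac12\frac{d}{ds}\sum_a\psi_a(s)|f_a|^2 .$$

The equality follows from $\psi'=\mathcal L\psi$, $f'=-\mathcal Lf$ and $(\mathcal Lf)_a=\frac12\sum_br_{ab}(f_a-f_b)$. Integrate and take $\psi=\psi(0)$, whose entries sum to $\sum_ak_a=n\kappa$. ∎

### C. Gossip Training

Each device holds parameters $\theta_u\in\mathbb R^p$. For an objective $F$ of all these parameters, Algorithm 1 computes

$$\theta^0=0,\qquad \theta^{k}=Q_k\big(\theta^{k-1}-\eta\nabla F(\theta^{k-1})\big),$$

where the $Q_k$ are independent copies of $Q$. In [1], devices take an optimizer step at every contact. Here they take one plain gradient step per window.

> **Algorithm 1: Windowed gossip training at device $u$**
>
> Set $\theta_u\leftarrow0$. Repeat $K$ times:
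> 1. Set $\theta_u\leftarrow\theta_u-\eta\nabla_uF(\theta)$.
> 2. For time $\tau$, average parameters with the other endpoint at every contact.

The next theorem also permits gradient noise. Given the past, this noise must be centered, independent across devices and of future contacts, and have second moment at most $\sigma^2$ at each device.

**Theorem 1.** *Let $F$ be convex with $\Lambda$-Lipschitz gradient and let $\eta\le1/(20\Lambda)$. For every network and every $\phi\in\mathbb R^p$,*

$$\frac1{nK}\sum_{k=1}^K\big(\mathbb EF(\theta^k)-F(\bar\phi)\big)\le\frac{|\phi|^2}{2\eta K}+\eta\kappa\,(7\zeta^2+\sigma^2),$$

*where $\zeta^2=\sum_u\frac{\psi_u}{n\kappa}|\nabla_uF(\bar\phi)|^2\le\max_u|\nabla_uF(\bar\phi)|^2$.*

*Proof.* Condition on the current iterate $\theta$ and call the next one $\theta'$. Put

$$g=\nabla F(\theta),\quad g^*=\nabla F(\bar\phi),\quad v=\theta-\eta g,\quad w=Pv=\mathbb E\theta',\quad U=\|\theta-w\|^2 .$$

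*The mean step.* Smoothness gives $F(w)\le F(\theta)+\langle g,w-\theta\rangle+\Lambda U/2$. Smoothness and convexity give

$$F(\bar\phi)\ge F(\theta)+\langle g,\bar\phi-\theta\rangle+\|g-g^*\|^2/(2\Lambda).$$

We have $\eta g=(\theta-w)-(v-w)$. Since $P\bar\phi=\bar\phi$, we also have $\langle v-w,w-\bar\phi\rangle=\mathcal D(v)$. Combining these facts with $\eta\Lambda\le0.05$ gives

$$2\eta\big(F(w)-F(\bar\phi)\big)\le\|\theta-\bar\phi\|^2-\|w-\bar\phi\|^2-2\mathcal D(v)-0.95\,U-20\eta^2\|g-g^*\|^2 . \tag{4}$$

*The fluctuation.* Let $V=\mathbb E\|\theta'-w\|^2$. Then $\mathbb EF(\theta')\le F(w)+\Lambda V/2$ and $\mathbb E\|\theta'-\bar\phi\|^2=\|w-\bar\phi\|^2+V$. Replacing $F(w)$ and $\|w-\bar\phi\|^2$ in (4) by these two expectations therefore adds at most $1.05\,V$ to its right side. By (1) and (2),

$$V\le\tfrac12\mathcal D(v)+N(v)+\eta^2\sigma^2n\kappa .$$

Split $v=w+(\theta-w)-\eta g$. Since $0.36+0.56+0.08=1$, convexity of $N$ gives

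$$N(v)\le\frac{N(w)}{0.36}+\frac{N(\theta-w)}{0.56}+\frac{\eta^2N(g)}{0.08}.$$

The first part of (3) gives $N(w)\le\frac12\langle v,P^2(I-P)v\rangle\le\frac12\mathcal D(v)$ and $N(\theta-w)\le\frac12U$. The second part, with $\psi_u\le1$, gives $N(g)\le n\kappa\zeta^2+\|g-g^*\|^2$. Hence

$$1.05\,V\le2\mathcal D(v)+0.95\,U+14\eta^2\|g-g^*\|^2+\eta^2n\kappa(14\zeta^2+2\sigma^2).$$

The negative terms of (4) absorb the first three terms, leaving

$$2\eta\big(\mathbb EF(\theta')-F(\bar\phi)\big)\le\|\theta-\bar\phi\|^2-\mathbb E\|\theta'-\bar\phi\|^2+\eta^2n\kappa(14\zeta^2+2\sigma^2).$$

Sum over the windows and divide by $2\eta nK$. ∎

For $F(\theta)=\sum_uf_u(\theta_u)$ and $|\phi|\le B$, tuning $\eta$ gives the rate

$$O\Big(\Lambda B^2/K+B\sqrt{\kappa(\zeta^2+\sigma^2)/K}\Big).$$

This is the rate of centralized SGD with minibatches of size $1/\kappa$. The heterogeneity $\zeta^2$ enters in the same way as the sampling variance, however the functions $f_u$ are arranged on the graph.

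We now turn to unlabeled devices. Let $\ell_u(\theta)$ be the twice continuously differentiable loss of $u$ when every device uses its own parameters. It may depend on other devices, as it does in a GNN. We assume the following for all $\theta$.

- **(A1)** $|\nabla_v\ell_u(\theta)|\le G\,H_{uv}$, where $H$ is a fixed nonnegative matrix with row and column sums at most one.
- **(A2)** For every set $T$ of devices, the Hessian of $\sum_{u\in T}\ell_u$ lies between $-\chi I$ and $LI$, where $\chi,L\ge0$.

We train with exact gradients of $F(\theta)=\sum_{u\in S}\ell_u(\theta)+\frac\lambda2\|\theta\|^2$. The benchmark is the best shared model, chosen with access to all labels:

$$\mathrm{Risk}^*_\lambda=\min_{\phi\in\mathbb R^p}\ \frac1n\sum_u\ell_u(\bar\phi)+\frac{\lambda}{2\rho}|\phi|^2 .$$

**Theorem 2.** *Assume (A1) and (A2). Let $\lambda>0$, $\lambda\ge2\chi$ and $\eta\le1/(20(L+\lambda))$. For every network and every placement of the data, the last iterate of Algorithm 1 satisfies*

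$$\mathrm{Risk}\le\mathrm{Risk}^*_\lambda+\frac{4G^2\kappa}{\lambda}+\frac{2G^2}{\lambda\rho}\,e^{-\eta\lambda K/2}.$$

*Proof.* The Hessian of $F$ lies between $\frac\lambda2I$ and $(L+\lambda)I$. The gradient step is therefore $q$-Lipschitz with $q=1-\eta\lambda/2$.

*Training loss.* Fix $S$. By (A1), every window maps the convex set $\mathcal C=\{\theta:\max_u|\theta_u|\le G/\lambda\}$ into itself, and $\|\nabla F\|\le2G\sqrt n$ on $\mathcal C$.

For $k\ge K$, apply the last $K$ of the first $k$ windows both to $\theta^{k-K}$ and to $0$. The first result is $\theta^k$. The second has the law of $\theta^K$, and their distance is at most $q^KG\sqrt n/\lambda$. Thus $\mathbb EF(\theta^K)\le\mathbb EF(\theta^k)+2G^2nq^K/\lambda$. Averaging over $k$ and applying Theorem 1 with a horizon tending to infinity gives

$$\mathbb EF(\theta^K)\le F(\bar\phi)+7\eta\sum_u\psi_u|\nabla_uF(\bar\phi)|^2+2G^2nq^K/\lambda .$$

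Let $\phi$ attain $\mathrm{Risk}^*_\lambda$. Its optimality condition implies $\lambda|\phi|\le\rho G$. Hence $|\nabla_vF(\bar\phi)|\le G(\rho+\sum_{u\in S}H_{uv})$. This is at most $2G$ and has mean at most $2\rho G$ over $S$, so its second moment is at most $4\rho G^2$. Averaging over $S$ and dropping the regularizer on the left yields

$$\frac1n\sum_u\mathbb E[\ell_u(\theta^K)\mid u\in S]\le\mathrm{Risk}^*_\lambda+28\eta G^2\kappa+\frac{2G^2q^K}{\lambda\rho}. \tag{5}$$

*Removing one label.* Run the algorithm with $S\cup\{u\}$ and with $S\setminus\{u\}$, using the same contacts. Let $\Delta_k$ be the difference of the iterates, and let $H_u$ be row $u$ of $H$, written as a column. Then $\Delta_k=Q_k(a_k-\eta c_k)$, where $\|a_k\|\le q\|\Delta_{k-1}\|$ and $c_k$ is a gradient of $\ell_u$. Since $Q_k$ is nonnegative, (A1) gives $\|Q_kc_k\|\le G\|Q_kH_u\|$. Therefore

$$\|\Delta_k\|\le\eta G\sum_{j\le k}q^{k-j}\|Q_jH_u\|.$$

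The two final losses of $u$ differ by at most

$$G\sum_vH_{uv}|(\Delta_K)_v|\le\eta G^2\Big(\langle H_u,Q_KH_u\rangle+\sum_{j<K}q^{K-j}\,\|Q_K^\top H_u\|\,\|Q_jH_u\|\Big).$$

The spectral norm of $H$ is at most one. By (1), each of

$$\sum_u\mathbb E\langle H_u,Q_KH_u\rangle,\qquad \sum_u\mathbb E\|Q_K^\top H_u\|^2,\qquad \sum_u\mathbb E\|Q_jH_u\|^2$$

is at most $n\kappa$. By the Cauchy–Schwarz inequality, Risk exceeds the left side of (5) by at most $\eta G^2\kappa/(1-q)=2G^2\kappa/\lambda$. Finally, $28\eta\le2/\lambda$. ∎

Suppose that $\kappa\le1/m$ and that $\lambda=G\sqrt{8\rho/m}/B$ is at least $2\chi$. Apart from the exponentially vanishing term, the devices are then within

$$\frac{3BG}{\sqrt{\rho m}} \tag{6}$$

of every shared model of norm at most $B$. This is the usual minimax rate for Lipschitz convex learning from $\rho m$ labeled iid samples.

### D. GNN Architecture

Consider the decoupled GNN of [4], with base classifier $b$, adjacency matrix $A$ and degree matrix $D$:

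$$z_u=\sum_v\Phi_{uv}\,b(\theta_v,x_v),\qquad \Phi=(1-\beta)(I-\beta W)^{-1},\qquad W=D^{-1/2}AD^{-1/2}.$$

Let $\ell_u$ be the cross-entropy of $\operatorname{softmax}(z_u)$. Suppose that the parameter Jacobian of $b$ has norm at most $J$, and that $\langle a,b\rangle$ has Hessian norm at most $\chi_0$ for all unit vectors $a$. Let $\Gamma$ be the square root of the maximum degree.

The matrix $\Phi$ is symmetric and nonnegative, with norm one. Its row sums are at most $\Gamma$, because $D^{-1/2}\Phi D^{1/2}$ is stochastic. Cross-entropy has gradient norm at most $\sqrt2$ and Hessian between $0$ and $I/2$. The chain rule therefore gives (A1) and (A2) with

$$H=\Phi/\Gamma,\qquad G=\sqrt2J\Gamma,\qquad\chi=\sqrt2\Gamma\chi_0,\qquad L=J^2/2+\chi .$$

A base classifier alone corresponds to $\Phi=I$ and $\Gamma=1$. Logistic regression has $\chi_0=0$. A two-layer perceptron with bounded features, bounded first and second activation derivatives, $M$ hidden units and fixed output weights $\pm M^{-1/2}$ has $\chi_0=O(M^{-1/2})$, as exploited in [18]. Sufficiently wide perceptrons are thus covered, with $\theta$ measured from a shared initialization.

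Write $J_v$ for the Jacobian at $v$. Let $e_u=\operatorname{softmax}(z_u)-y_u$ on $S$, with one-hot labels, and $e_u=0$ elsewhere. Then

$$\nabla_vF=\lambda\theta_v+J_v^\top(\Phi e)_v .$$

A gradient step thus needs one diffusion of predictions and one of errors. We run each for time $s$ before the averaging window, with the last-received-value scheme of [1] started from empty memory. For an input signal $f$, device $u$ reports $(1-\beta)f_u+\beta\sum_vW_{uv}\mu_{uv}$, where $\mu_{uv}$ is the last earlier report of $v$, initially zero.

To describe the error, start a simple random walk at a uniform device and stop it with probability $1-\beta$ before each step. Let it wait for the next contact on every link it chooses, and let $\delta_s$ be the probability that it has not stopped by time $s$. If all rates are at least $r$, then $\delta_s\le e^{-(1-\beta)rs}$.

**Proposition 1.** *Suppose that $|b|\le b_0$ for parameters of norm at most $G/\lambda$. Using peer-to-peer diffusion for all gradients and for the final predictions adds at most $\big(4G^2(1+b_0)/\lambda+2\Gamma b_0\big)\sqrt{\delta_s}$ to the bound of Theorem 2.*

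*Proof.* Expand $\Phi=(1-\beta)\sum_j\beta^jW^j$ over walks. The scheme computes $\hat\Phi f$, where $\hat\Phi$ retains the walks that can be followed backwards through contacts within time $s$. Hence $0\le\hat\Phi\le\Phi$ entrywise, and the iterates remain in $\mathcal C$.

Row $u$ of $\Phi-\hat\Phi$ sums to at most $\Gamma p_u$, where $p_u\in[0,1]$ is the total random-walk probability of the omitted walks from $u$. Time reversal gives $\sum_u\mathbb Ep_u=n\delta_s$. Thus

$$\|(\Phi-\hat\Phi)f\|\le\Gamma\|p\|\max_v|f_v|,\qquad\mathbb E\|p\|\le\sqrt{n\delta_s}.$$

Since softmax is 1-Lipschitz, each gradient has expected error at most $G(1+b_0)\sqrt{n\delta_s}$. By contraction, the expected distance between exact and inexact iterates is at most $2/\lambda$ times this amount.

A parameter change $\Delta$ changes the losses by at most $G\sqrt n\|\Delta\|$ in total absolute value, and conditioning on $u\notin S$ costs a factor of at most two. This gives the first term. The final diffusion contributes at most $\sqrt2\Gamma b_0\sqrt{\delta_s}$. ∎

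### E. Arbitrary Classifiers

We now drop convexity and smoothness and ask what the contacts permit in principle. Devices forward everything they know, including samples, identifiers and contact logs. Device $u$ has *heard from* $v$ by time $t$ if contacts at increasing times in $[0,t]$ lead from $v$ to $u$. Every device has heard from itself.

Let losses lie in $[0,1]$, and let $\ell_u(h)$ be the loss of a hypothesis $h\in\mathcal H$ on $u$. A centralized learner receives the features of a set $T$ of devices and the labels of $T\cap S$. Let $\operatorname{err}(u,T)$ be its expected loss on $u\in T$, given $u\notin S$. We say that it has *regret* $R$ if $R$ is nonnegative, nondecreasing and concave, and every $T$ satisfies

$$\sum_{u\in T}\operatorname{err}(u,T)\le\inf_{h\in\mathcal H}\sum_{u\in T}\ell_u(h)+R(|T|). \tag{7}$$

Its excess risk on $m$ devices is then at most $R(m)/m$.

We would like to cover the network with groups and apply (7) to each. However, hearing is not symmetric, and a contact may never recur, so devices cannot rely on forming such groups. The following lemma makes this unnecessary.

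Give the links independent exponential lengths $\omega_e$ with rates $r_e$, and let $d_\omega$ be the shortest-path metric. The *$s$-view* of $u$ consists of all walks from $u$ of length at most $s$, together with the lengths of their links.

**Lemma 2.** *For each $u$ and $s$, the contacts can be coupled with $\omega$ so that, at time $s$, device $u$ can compute its $s$-view and has heard from exactly the devices $v$ with $d_\omega(u,v)\le s$.*

*Proof.* Read the contacts backwards from time $s$, calling the elapsed time their age, and extend the Poisson processes to all ages. Declare $u$ reached at age zero. Open a link when the first of its endpoints is reached, and let $\omega_e$ be the wait from then until its next contact. At that contact, its other endpoint is reached, unless it has been reached already.

Open links that are still waiting fire independently at their rates. By memorylessness, the same Markov process describes Dijkstra's algorithm on independent exponential lengths. Hence $\omega$ has the required law, and $v$ is reached at age $d_\omega(u,v)$.

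By induction along chains of contacts, this age is at most $s$ exactly when $u$ has heard from $v$. In that case $u$ holds the log of $v$ up to time $s-d_\omega(u,v)$. These logs let it carry out the exploration up to age $s$. ∎

Different devices obtain different, generally incompatible, metrics. Each metric is nevertheless symmetric, and all have the same law. Since Risk is a sum of expectations that each concern one device, we may compute it as if all devices saw the same metric.

**Theorem 3.** *Let $\delta$ be the probability that a uniformly chosen device has heard from fewer than $m$ devices by time $t$. For every learner with regret $R$, there is a protocol that needs only $m$ and $t$ as network parameters and, for every placement of the data, achieves at time $3t$*

$$\mathrm{Risk}\le\inf_{h\in\mathcal H}\frac1n\sum_u\ell_u(h)+\frac{R(m)}m+\delta .$$

*If the devices know the graph and its rates, the same bound is achieved at time $2t$.*

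*Proof.* First fix $\omega$. Call $v$ *served* if at least $m$ devices lie within distance $t$ of it. In that case let $C_v$ consist of the nearest $m$, which is almost surely unambiguous. For each device $c$, define the group

$$T_c=\{v:\ v\text{ is served and }c\in C_v\}.$$

A served device $u$ picks $c\in C_u$ uniformly and runs the learner on $T_c$. Other devices predict arbitrarily.

Every served device belongs to exactly $m$ groups, so $\sum_c|T_c|\le nm$. For any $h$, (7) and concavity bound the total expected loss of served devices by

$$\frac1m\sum_c\sum_{u\in T_c}\operatorname{err}(u,T_c)\le\sum_u\ell_u(h)+\frac1m\sum_cR(|T_c|)\le\sum_u\ell_u(h)+\frac{nR(m)}m .$$

By Lemma 2, the expected number of unserved devices is $n\delta$. This proves the bound when all devices share one random $\omega$. It remains to let each device separately reproduce the law of its prediction.

If $c\in C_u$, every member of $T_c$ lies within distance $2t$ of $u$. Membership of such a device is determined by its own $t$-view, which is contained in the $3t$-view of $u$. By Lemma 2, at time $3t$ device $u$ can compute $T_c$ and holds its data.

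If the network is known, $u$ instead computes its $2t$-view at time $2t$ and samples $\omega$ from its conditional law given that view. The sampled lengths have the correct unconditional law. The resulting group lies within distance $2t$, so $u$ again holds its data. In both cases the metric is independent of $S$, and linearity of expectation completes the proof. ∎

> **Algorithm 2: Classification with any learner at device $u$**
> 1. Until time $3t$, exchange all known samples and logs at every contact.
> 2. Compute the $3t$-view as in Lemma 2.
> 3. If served, draw $c\in C_u$ uniformly and predict with the learner trained on $T_c$.

**Corollary 1.** *For binary classification with a class of VC dimension $d\ge1$, the excess risk in Theorem 3 can be made $O(\sqrt{d/(\rho m)})+\delta$. If some hypothesis fits all labels, it can be made $d/(\rho m)+\delta$.*

*Proof.* Let $\xi_u$ indicate $u\in S$, and let $\hat h$ minimize the loss on $T\cap S$. For any $h$,

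$$\mathbb E\sum_{u\in T}\frac{1-\xi_u}{1-\rho}\big(\ell_u(\hat h)-\ell_u(h)\big)\le\frac1{\rho(1-\rho)}\,\mathbb E\sup_{h'}\sum_{u\in T}(\rho-\xi_u)\ell_u(h').$$

The expected supremum of a Rademacher sum over $k$ points is $O(\sqrt{dk})$ [19]. By symmetrization, the right side is therefore $O(\sqrt{d|T|/\rho})$.

In the second case, the one-inclusion predictor makes at most $d$ leave-one-out mistakes on any sample consistent with the class [20]. Applying this to $T\cap S$ gives $\rho\sum_{u\in T}\operatorname{err}(u,T)\le d$. ∎

For $m\ge d/\rho$, these are the minimax orders for learning from $m$ iid devices [21]. Suppose that $\delta$ is no larger than the statistical term, and that a constant fraction of devices hear from only $O(m)$ others by time $t$. Then the guarantee at time $3t$ for arbitrary data matches, up to a constant, the best guarantee at time $t$ for iid data.

## IV. Limits and Running Times

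### A. Lower Bounds

**Theorem 4.** *The following hold for a class of two hypotheses, one of which fits all labels, even for protocols that know the network.*

*(a) For every $a\in[1,2)$ there are $\alpha<1$ and networks with unit rates, times $t$ and $m\to\infty$, such that every device hears from at least $m$ devices by time $t$ with probability at least $1-1/m$, yet every protocol has worst-case risk $\Omega(m^{-\alpha})$ at time $at$.*

*(b) For every integer $t\ge1$ there is a deterministic sequence of $t$ perfect matchings such that every device hears from $2^s$ devices in any $s$ consecutive steps, yet every protocol has worst-case risk at least $1/(2t+2)$ at the end.*

*Proof.* In both constructions some devices are marked. Their feature is $x_u=1$, and all others have $x_u=0$. The labels are $y_u=Yx_u$ for a uniform hidden bit $Y$. An unlabeled marked device that has heard from no other marked device errs with probability $1/2$.

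(a) Choose $\gamma\in(0,1)$ so that $\alpha=a(1+\gamma)/(2(1-\gamma))<1$. Choose an integer $l$ with $e^{-\gamma^2l/4}\le1/8$.

Take a tree of depth $h$ whose internal vertices have degree three, and add a loop at each leaf. Take a finite connected cover of this cubic multigraph with girth above $4h$. Such covers exist because free groups are residually finite. Mark the preimages of the root. A path between two marked vertices projects to a non-backtracking walk that must visit a leaf, so it has at least $2h$ edges. Replace every edge by a path of $l$ links. At least a fraction $1/(5l2^h)$ of the devices is marked.

By the Chernoff bound for sums of exponentials, a path of $j$ original edges has $\omega$-length at least $(1+\gamma)jl$ with probability at most $8^{-j}$. The same bound holds for length at most $(1-\gamma)jl$. Set

$$j=\lfloor h/\alpha\rfloor,\qquad t=(1+\gamma)jl,\qquad m=2^{j-1}.$$

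Every device lies on an original edge. Fix an orientation of that edge. It starts $m$ paths of $j$ original edges, whose ends are distinct by the girth condition. All have length at most $t$, except with probability $m8^{-j}\le1/m$. Lemma 2 gives the first claim.

On the other hand, $at\le(1-\gamma)2hl$. A marked device therefore hears from another by time $at$ with probability at most $3\cdot2^{2h-1}8^{-2h}\le1/2$. The risk is at least $1/(20l2^h)=\Omega(m^{-\alpha})$.

(b) The devices are pairs $(c,z)\in\{0,\dots,t\}\times\{0,1\}^t$, marked when $c=0$. Step $i$ matches $(c,z)$ with the device obtained by flipping bit $i$ of $z$ and applying the transposition $(0\ i)$ to $c$. Using different subsets of $s$ steps leads to different values of $z$, so each device hears from $2^s$ devices.

Follow a chain of contacts backwards from a marked device. Its first contact, say at step $i$, leads to $c=i$, and all earlier steps fix this value. No marked device hears from another, and the marked fraction is $1/(t+1)$. ∎

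On the networks of (a), Corollary 1 gives risk $O(1/(\rho m))$ at time $2t$, so its factor two cannot be lowered. Part (b) shows that Theorem 3 needs the randomness of the contacts: under a fixed schedule, hearing from $m$ devices may be worth only $O(\log m)$ samples.

### B. Practical Exploration

The window length in Theorem 2 depends only on how easily information leaves small sets. For $M<n$, let $\nu_M$ be the minimum of $\langle f,\mathcal Lf\rangle/\|f\|^2$ over nonzero $f$ supported on at most $M$ devices. The truncation argument of [22] gives

$$\kappa\le2/M+e^{-\nu_M\tau/2}. \tag{8}$$

Indeed, the probability vector $f=Q_{0,s}\mathbf 1_a$ satisfies $\frac d{ds}\mathbb E\|f\|^2=-\mathbb E\langle f,\mathcal Lf\rangle$. Its truncation $(f-1/M)_+$ is supported on at most $M$ devices, has no larger Dirichlet form, and has squared norm at least $\|f\|^2-2/M$. Grönwall's inequality then gives (8).

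Treat $B$, $G$ and $L$ as constants and take $\chi=0$. By (6) and (8), excess risk $\varepsilon$ needs $M=O(1/(\rho\varepsilon^2))$. Provided $n>M$, the total averaging time is

$$K\tau=\tilde O\Big(\frac1{\rho\,\varepsilon\,\nu_M}\Big),$$

where the omitted logarithms involve only $\rho$ and $\varepsilon$.

On every connected graph with rates at least $r$, we have $\nu_M\ge r/(2M^2)$. To see this, apply the Cauchy–Schwarz inequality along a path of at most $M$ links from a maximizer of $|f|$ to a zero of $f$. The time to any fixed excess risk is therefore bounded independently of $n$. If small sets expand, so that $\nu_M$ is bounded below, the time is $\tilde O(1/(\rho\varepsilon))$, however weakly the large communities are connected. These bounds are analytical, and we report no experiments.

## V. Conclusions and Future Work

We showed that devices can classify themselves competitively with a centralized model without agreeing on one, and without distributional assumptions on their data. Windowed gossip training achieves this while exchanging only parameters, predictions and errors. With unrestricted messages, the same holds for every learner at a constant-factor cost in time.

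Our results assume independent Poisson contacts, a shared clock and randomly disclosed labels, and they bound the average risk over devices. Theorem 2 does not cover general non-convex networks, and we do not claim that its running time is optimal. Theorem 3 shares raw samples. It remains open whether its speed can be reached with parameter-sized messages, and where between two and three the best factor lies when rates are unknown.
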